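# How Many Labels Does a Leaderboard Need? Optimal Budgets for Evaluating Many Models from Labels and Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ground-truth label scores the outputs of all AI models on a prompt, whereas a human preference compares only two of them. This suggests that preferences lose their value as the number of models grows. We show that they do not, and we determine the optimal budget up to universal constants. Suppose that a label costs $\rho$ preferences, that each preference is wrong with probability at most $\nu$, and that some AI model predicts the label with log-loss at most $d$ bits. For $d\le\rho\le\min\{K,2^d\}$, the minimax cost of estimating all win rates of $K$ models to accuracy $\varepsilon$, with failure probability $\delta\le 1/(2K)$, is of order
$$\frac{\log(1/\delta)}{\varepsilon^2}\Big\{\rho(\nu+\varepsilon)+d\log\log\frac{4\rho}{d}\Big\}.$$
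With accurate preferences, the number of labels therefore scales as $1/\varepsilon$ instead of $1/\varepsilon^2$. Each label saved costs about $d$ preferences, even when recovering one label would take $2^d-1$. The upper bound covers any finite family of bounded means, assumes nothing about the form of human errors, and comes with confidence intervals that remain valid when the assumptions fail. The lower bound, including the iterated logarithm, holds for all adaptive procedures.

## 1 Introduction

AI systems are evaluated with two kinds of human input. An expert can supply the correct answer to a prompt, which is slow. An annotator can say which of two AI-generated answers is better, which is fast. Dong, Hou, Wu and Zhang (2026) cast the choice between them as a monotone missing data problem. For two models and one available preference per prompt, they derive an efficient estimator and a budget allocation for a target of fixed dimension.

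A leaderboard, however, has hundreds of models, and learning requires comparing every member of a large policy class. Here one feature of their model becomes decisive: the label determines the preference. With $K$ models, one label settles all $\binom K2$ comparisons. Buying preferences separately for each target multiplies their cost by the number of targets. Reconstructing the label from preferences can also be expensive, because comparing two wrong answers may reveal almost nothing about the right one. This leads to the following question.

<center><i>When many targets must be estimated at once, how many labels are needed, and how many preferences replace the rest?</i></center>

We find that the price of replacing a label is set by its information content. It does not depend on the number of models or on the difficulty of recovering the label. Our contributions are as follows.

- We construct an unbiased estimator of any $M$ bounded means from labels and cheap judgments. At label rate $a\asymp\nu+\varepsilon$, it uses $O(a\varepsilon^{-2}\log(M/\delta))$ labels and $O(d\log\log(4/a)\,\varepsilon^{-2}\log(M/\delta))$ judgments (Theorem 4.1). Its confidence intervals are valid for every distribution (Theorem 4.2).
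- We prove a matching lower bound for leaderboards (Theorem 4.3). It applies to procedures that adapt both within and across prompts and may return to earlier prompts.
- We show that several preferences per prompt are necessary. On some tasks, every design with one preference per prompt pays order $\rho$ in units of $\varepsilon^{-2}\log(1/\delta)$, as if it bought only labels. Ours pays $O(\log\rho\,\log\log\rho)$ (Proposition 4.1).
- For Euclidean preferences, the running example of Dong et al., we replace the log-loss by the dimension and determine the budget up to logarithmic factors in $\rho$ (Corollary 4.1).

### 1.1 Related Work

Three lines of work are relevant. First, prediction-powered and active inference combine cheap proxies with scarce labels (Angelopoulos et al., 2023; Zrnic and Candès, 2024). Dong et al. (2026) add a preference tier, and Frauen et al. (2026) optimize the sampling of model pairs for ranking scores. These papers optimize or reduce variance within a prescribed sampling scheme. We determine how the minimax cost over all schemes scales with the number of targets.

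Second, the closest known phenomenon is in bandit multiclass classification. Erez et al. (2024) show that the number of classes does not multiply the leading $\varepsilon^{-2}$ term of the sample complexity, and Erez et al. (2026) sharpen this and treat sparse rewards. Like Dudík et al. (2011), they seek a design that gives every policy a small variance. Their gain comes from sparsity of the reward vector. Our vectors can be dense, the cheap feedback can be biased, and a second type of feedback can be bought. Query learning studies the recovery of a single ranking or classifier (Jamieson and Nowak, 2011; Kane et al., 2017). There, star configurations force many queries (Hanneke and Yang, 2015). In our problem they contribute only a term of order $1/\varepsilon$.

Third, our proofs build on several known techniques.

- The estimator has the augmented inverse probability form of Robins, Rotnitzky and Zhao (1994), which is also the randomized multilevel form of Rhee and Glynn (2015).
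- Bounding accumulated uncertainty by entropy follows Russo and Van Roy (2016). Removing the prior by minimax duality follows Bubeck et al. (2015).
- The reweighting of targets is in the style of Welzl (1988).
- The lower bound reduces a fully adaptive procedure to a single item, as Lee and Valiant (2021) do for mixtures of coins.

### 1.2 Notation

We write $[M]=\{1,\dots,M\}$, $\log$ for the binary logarithm and $\ln$ for the natural one. Entropy and mutual information are in bits. For a probability vector $\mu$ on $[M]$, let $\|z\|_\mu^2=\sum_m\mu_mz_m^2$. Let $A_L=\sum_{j=1}^L1/j$, and let $\lambda(r)=\log\log(4r)$ for $r\ge1$. The letters $c,C$ denote positive universal constants.

### 1.3 Organization

Section 2 sets up the problem, Section 3 gives the method, and Section 4 states the results. Section 5 discusses their limits. All proofs are in the appendix.

## 2 Problem Formulation

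Let $X$ contain a prompt and all AI-generated outputs for it, and let $Y$ be its ground-truth label. For a known function $g$ with values in $[0,1]^M$, the target is
$$\theta(P)=\mathbb E_P[g(X,Y)]\in[0,1]^M.$$
Each coordinate $m$ has a cheap human judgment $S_m\in[0,1]$. We take all variables to range over finite sets, such as texts of bounded length or floating-point vectors. The sizes of these sets enter none of our statistical bounds.

Our main example is a **leaderboard task**. The context contains outputs $W_1,\dots,W_K$, and $\ell$ is a known loss. For each pair $m=(j,k)$ with $j<k$,
$$g_m(X,Y)=\mathbf 1\{\ell(W_j,Y)\le\ell(W_k,Y)\},$$
and $S_m\in\{0,1\}$ is the human preference between the two outputs. Then $\theta$ lists all win rates. In other applications, $g_m$ may be the risk of model $m$, and $S_m$ a quick rating or a prediction of $g_m$ from $X$ and a preference.

### 2.1 Data Setup

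Items $(X,Y,S)$ are drawn independently from $P$, and their contexts $X$ are free. On any item, a procedure may buy a judgment $S_m$ at cost $1$ or the label $Y$ at cost $\rho\ge1$. Its choices may be randomized and may depend on all earlier observations. It stops almost surely, having bought $n_{\rm lab}$ labels and $n_{\rm pre}$ judgments. Its cost is $\mathbb E_P[\rho\,n_{\rm lab}+n_{\rm pre}]$. It is **$(\varepsilon,\delta)$-accurate** at $P$ if its output satisfies
$$\mathbb P_P\big(\|\hat\theta-\theta(P)\|_\infty>\varepsilon\big)\le\delta .$$

**Assumption 2.1 (Accuracy of judgments).** For every $m$, $\mathbb E(S_m-g_m(X,Y))^2\le\nu$.

**Assumption 2.2 (Log-loss).** A known predictive distribution $Q(y\mid x)>0$ satisfies $\mathbb E\log\{1/Q(Y\mid X)\}\le d$, where $d\ge1$.

*Remark 2.1.* Human errors may be systematic, dependent and concentrated on particular prompts. If $S_m$ is the regression of $g_m$ on $X$ and a preference, then $\nu$ bounds the residual variance, written $e_1-e_2$ by Dong et al. The distribution $Q$ may be that of a language model and need not be correct. If there are at most $2^d$ possible labels, the uniform distribution works.

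**Definition 2.1.** For a given task and $Q$, consider the procedures that are $(\varepsilon,\delta)$-accurate at every $P$ satisfying Assumptions 2.1 and 2.2. Take the infimum of their worst-case costs over these $P$. The **minimax budget** $B^*$ is the supremum of this quantity over all leaderboard tasks with $K$ models and all $Q$.

### 2.2 Missing Data Framework

Fix a label rate $a=2^{-L}$, where $L\ge1$ is an integer. A **plan** for one item requests judgments adaptively in phases $1,\dots,L$. It gives a prediction $f_0\in[0,1]^M$ at the start and a prediction $f_j\in[0,1]^M$ after phase $j$. Plans may be randomized. Let $N_j$ be the number of judgments in phase $j$ when the plan is run to the end.

We usually stop early. Choose
$$1=p_0\ge p_1\ge\dots\ge p_L\ge p_{L+1}=a,\qquad p_j\ge2^{-j}\quad(j\le L),$$
and draw an independent uniform variable $U$ on $[0,1]$. Phase $j$ is run if $U\le p_j$, and the label is bought if $U\le a$. This gives a monotone missing data pattern. With $\chi_j=\mathbf 1\{U\le p_j\}/p_j$ and $g=g(X,Y)$, the following vector is computable from the observed data:
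$$Z=\sum_{j=0}^L(\chi_j-\chi_{j+1})f_j+\chi_{L+1}\,g.\tag{2.1}$$

**Proposition 2.1.** Fix the item and the randomness of the plan. Then $\mathbb E_UZ=g$ and $\|Z\|_\infty\le3/a$. The expected number of judgments is $N=\sum_{j=1}^Lp_jN_j$. For every $\mu$,
$$\mathbb E_U\|Z-g\|_\mu^2=\sum_{j=0}^L\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)\|f_j-g\|_\mu^2.\tag{2.2}$$

## 3 Method

The method has two parts.

1. Given weights $\mu$ on the targets, find a cheap plan whose variance is bounded on $\mu$-average.
2. Across items, increase the weights of targets whose estimates have been large in magnitude. This turns the average guarantee into a simultaneous one.

---
**Algorithm 1: Cascade estimator**

**Input:** $\varepsilon$, $\delta$, $d$ and a label rate $a=2^{-L}$.

**Step 1.** Set $\Lambda=\ln(4M/\delta)$, $T=\lceil960\Lambda/\varepsilon^2\rceil$ and $w_1(m)=1$ for all $m$.

**Step 2.** For $t=1,\dots,T$, let $\mu_t$ be proportional to $w_t$. Draw a fresh item, choose a plan for $(\mu_t,X_t)$ as in Section 3.1 or 3.2, and compute $Z_t$ by (2.1). Update
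$$w_{t+1}(m)=w_t(m)\big(1+a^2Z_{tm}^2/9\big).$$

**Output:** $\hat\theta=T^{-1}\sum_{t=1}^TZ_t$.

---

The plans need only the following weaker form of Assumption 2.2.

**Assumption 3.1 (Log-loss at resolution $a$).** For every $\mu$ and $x$, we are given a finite set $\mathcal G_{\mu,x}\subset[0,1]^M$, a positive probability mass function $Q_{\mu,x}$ on it, and a map $G_{\mu,x}$ from labels to $\mathcal G_{\mu,x}$. For every $\mu$, the vector $G=G_{\mu,X}(Y)$ satisfies
$$\mathbb E\log\frac1{Q_{\mu,X}(G)}\le d,\qquad\mathbb E\|G-g(X,Y)\|_\mu^2\le a,$$
where $d\ge1$.

Assumption 2.2 implies this for every $a$: take $G=g(X,Y)$ and let $Q_{\mu,x}$ be the image of $Q(\cdot\mid x)$. In the rest of this section we fix $(\mu,x)$ and drop the subscripts.

### 3.1 The Optimal Plan

Set
$$p_j=\min\{1,A_L\,j2^{-j}\},\qquad j\in[L].\tag{3.1}$$
These probabilities satisfy the conditions of Section 2.2. Call a possible value of $(G,S)$ a **state**. We first design a plan for a known prior $\pi$ on the finite set of states.

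---
**Algorithm 2: Greedy plan for a prior $\pi$**

All moments are computed under $\pi$, conditionally on the answers so far.

**Step 1.** Set $f_0=\mathbb E[G]$.

**Step 2.** In phase $j$, as long as some $m$ satisfies
$$\operatorname{Var}(G_m)>2^{-j}\quad\text{and}\quad\operatorname{Var}\big(\mathbb E[G_m\mid S_m]\big)\ge\tfrac12\operatorname{Var}(G_m),\tag{3.2}$$
request $S_m$ for the smallest such $m$. When none remains, set $f_j=\mathbb E[G]$.

If the answers ever have $\pi$-probability zero, request nothing further and keep the last prediction.

---

A judgment in phase $j$ yields at least $j2^{-j}/8$ bits about $G$, and the total information is at most the entropy of $G$. The probabilities (3.1) are matched to this rate. Phase $j$ then contributes about $1/(jA_L)$ to the variance, which explains the factor $A_L\asymp\log\log(4/a)$.

The prior can be removed. For a plan and a state, define
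$$\mathcal R=\sum_{j=0}^L\Big(\frac1{p_{j+1}}-\frac1{p_j}\Big)\|f_j-G\|_\mu^2 .$$

**Proposition 3.1.** With the probabilities (3.1), there is a finite mixture of deterministic plans such that, in every state,
$$\mathbb E\Big[\mathcal R+\frac{N}{8A_Ld}\Big]\le6+\frac2a\|G-S\|_\mu^2+\frac1d\log\frac1{Q(G)}.\tag{3.3}$$
The expectation is over the choice of plan.

We call this mixture the **optimal plan**. It does not depend on $P$.

### 3.2 An Explicit Plan

The optimal plan solves a game that may be very large. The following plan is explicit, and it costs $L$ in place of $A_L$. It uses $p_j=2^{-j}$ for $j\in[L]$.

---
**Algorithm 3: Random plan**

**Step 1.** Draw $m_1,m_2,\dots$ independently from $\mu$. Phase $j$ requests the judgments for the next $\lceil d\rceil2^j$ draws.

**Step 2.** Before draw $t$, let $F_t$ be the mean of the distribution on $G'\in\mathcal G$ proportional to
$$Q(G')\exp\Big\{-\tfrac12\sum_{s<t}(G'_{m_s}-S_{m_s})^2\Big\}.$$

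**Step 3.** Set $f_0=0$, and let $f_j$ be the average of $F_t$ over phase $j$.

---

## 4 Theoretical Analysis

Throughout, $\nu\in[0,1]$, $0<\varepsilon\le1/12$ and $0<\delta\le1/4$.

### 4.1 Performance of the Estimator

**Theorem 4.1.** Suppose that Assumptions 2.1 and 3.1 hold and $a\ge\max\{\nu,\varepsilon\}$. Then Algorithm 1 with the optimal plan is $(\varepsilon,\delta)$-accurate, and
$$\mathbb E\,n_{\rm lab}\le C\,a\,\frac{\log(M/\delta)}{\varepsilon^2},\qquad
\mathbb E\,n_{\rm pre}\le C\,d\,\log\log\frac4a\cdot\frac{\log(M/\delta)}{\varepsilon^2}.$$
With the random plan, the same holds with $\log(1/a)$ in place of $\log\log(4/a)$.

*Remark 4.1.* If $\nu\le\varepsilon$, then $O(\varepsilon^{-1}\log(M/\delta))$ labels suffice. In general, the additional term $\nu/\varepsilon^2$ is already necessary for one target with unlimited judgments (Appendix C.1). The number of targets enters both bounds only through the factor $\log M$ that also appears with full labeling.

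*Remark 4.2.* The theorem gives learning guarantees at the same cost. If $\theta_m$ is the risk of policy $m$, minimizing $\hat\theta_m$ gives excess risk at most $2\varepsilon$. If $\theta$ lists win rates, the estimated maximin mixture of policies is within $2\varepsilon$ of optimal. Neither conclusion needs a coverage condition or a small set of possible outputs.

Validity does not depend on the assumptions.

**Theorem 4.2 (Robustness to misspecification).** Let $a\ge\varepsilon$ and $\gamma=\varepsilon/320$. For every $P$ and either plan, $\hat\theta$ is unbiased. With probability at least $1-\delta/2$,
$$|\hat\theta_m-\theta_m|\le\frac\gamma T\sum_{t=1}^TZ_{tm}^2+\frac{\Lambda}{\gamma T}\qquad\text{for all }m\in[M].\tag{4.1}$$

The right side of (4.1) is observable. Understating $d$ or $\nu$ can widen the intervals or increase the number of judgments, but the coverage guarantee is unchanged.

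### 4.2 The Minimax Budget

**Theorem 4.3.** Let $d\ge1$, $d_0=\min\{d,\rho\}$ and
$$\Phi=\rho(\nu+\varepsilon)+d_0\,\lambda(\rho/d_0).$$

(i) For every task, there is a procedure that is $(\varepsilon,\delta)$-accurate and has cost at most $C\,\Phi\,\varepsilon^{-2}\log(M/\delta)$ at every $P$ satisfying Assumptions 2.1 and 2.2.

(ii) If $K\ge2$, $1\le\rho\le\min\{K,2^d\}$ and $\delta\le1/(2K)$, then
$$c\,\Phi\,\frac{\log(1/\delta)}{\varepsilon^2}\le B^*\le C\,\Phi\,\frac{\log(1/\delta)}{\varepsilon^2}.$$

*Remark 4.3.* The condition on $\rho$ says that a label costs no more than checking all $K$ models, or all $2^d$ plausible answers, one at a time. For $\rho\ge d$, the ratio of $B^*$ to the cost of using labels alone is of order
$$\nu+\varepsilon+\frac d\rho\log\log\frac{4\rho}d .$$
Thus preferences give a large worst-case saving exactly when $\nu+\varepsilon$ is small and $\rho/d$ is large. In that case, the optimal order is attained by labeling a fraction $a\asymp\nu+\varepsilon+d/\rho$ of the items.

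The saving requires several judgments on the same item.

**Proposition 4.1.** Let $4\le\rho\le K$, $d=\log\rho$ and $\nu=0$. There is a leaderboard task on which every $(\varepsilon,\delta)$-accurate procedure that buys at most $t$ judgments per item has worst-case cost at least
$$c\,2^{-t}\rho\,\varepsilon^{-2}\log(1/\delta).$$

For $\varepsilon\le1/\rho$ and $\delta\le1/(2K)$, Theorem 4.3 solves this task at cost $O(\log\rho\,\log\log\rho\cdot\varepsilon^{-2}\log(1/\delta))$. Designs with one preference per item therefore lose a factor nearly linear in $\rho$, even if they choose the pair adaptively.

### 4.3 The Euclidean Case

When labels are vectors, no predictive distribution is needed. Define $B^*_v$ as in Definition 2.1, for labels and outputs in $\mathbb R^v$ and $\ell(w,y)=\|w-y\|_2$, imposing only Assumption 2.1.

**Corollary 4.1.** Let $v\ge2$, $K\ge2$, $1\le\rho\le K$, $\delta\le1/(2K)$ and $v_0=\min\{v,\rho\}$. Then
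$$c\{\rho(\nu+\varepsilon)+v_0\}\le\frac{\varepsilon^2B_v^*}{\log(1/\delta)}\le C\Big\{\rho(\nu+\varepsilon)+v_0\log\frac{2\rho}{v_0}\;\lambda\Big(\frac\rho{v_0}\Big)\Big\}.$$
The upper bound holds for every leaderboard task in which, for each $x$, the class $\{g(x,y)\}_y\subset\{0,1\}^M$ has VC dimension at most $v+1$.

The procedure compares only outputs that the models produced. It does not construct artificial candidates.

## 5 Conclusion and Discussion

The optimal budget has three parts. Labels of order $\nu/\varepsilon^2$ correct human errors. Labels of order $1/\varepsilon$ detect rare answers that comparisons would miss. The remaining precision comes from preferences, at a rate governed by the log-loss of the label.

The results have limits. The lower bound is a worst-case statement, proved for $\rho\le\min\{K,2^d\}$ and $\delta\le1/(2K)$. Outside this range our upper bound holds but need not be sharp. Costs are measured in expectation, tuning uses upper bounds on $d$ and $\nu$, and the constants are not optimized. Finally, we do not know an efficient way to compute the optimal plan. The explicit plan avoids the game at a logarithmic loss, but it still sums over candidate labels and targets.

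# Supplementary Appendix

Appendix A contains three lemmas. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Auxiliary Lemmas

The logarithmic gain in the first lemma has the same source as in the inequality of Kearns and Saul (1998).

**Lemma A.1.** Let $G\in[0,1]$ and $S$ be finitely valued, with $u=\operatorname{Var}(G)>0$. Then
$$I(G;S)\ge\tfrac14\log(1/u)\operatorname{Var}(\mathbb E[G\mid S]).$$

*Proof.* Put $\xi=G-\mathbb EG$, $r(S)=\mathbb E[\xi\mid S]$ and $\beta=\frac12\ln(1/u)$. Since $|\xi|\le1$, we have $\ln\mathbb Ee^{t\xi}\le ut^2e^{|t|}/2$. For each $s$, apply the variational formula for relative entropy to the law of $G$ given $S=s$, with test function $\beta r(s)\xi$. Averaging over $s$ and using $|r|\le1$ gives
$$(\ln2)\,I(G;S)\ge\beta\big(1-u\beta e^\beta/2\big)\,\mathbb Er(S)^2 .$$
Finally, $u\beta e^\beta=\sqrt u\ln(1/\sqrt u)\le1$. ∎

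**Lemma A.2 (Haussler, 1995).** Let $\mathcal H\subset\{0,1\}^M$ have VC dimension at most $v$, and let $0<a\le1$. For every $\mu$, a subset of $\mathcal H$ whose distinct elements satisfy $\|z-z'\|_\mu^2\ge a$ has at most $e(v+1)(2e/a)^v$ elements.

For the last lemma, the context $X$ is constant. A **tree** $\tau$ is a finite deterministic adaptive rule for requesting judgments on one item. We write $|\tau|$ for the number it requests, and condition on $\tau$ to mean conditioning on its answers.

**Lemma A.3.** Let a procedure be $(\varepsilon,\delta)$-accurate at $P_0,\dots,P_J$, where $\|\theta(P_i)-\theta(P_0)\|_\infty\ge3\varepsilon$ for $i\in[J]$. Suppose that $dP_i=(1+h_i)\,dP_0$ with $h_i\ge-1/2$. Suppose also that, for some $\mathcal I>0$ and every tree $\tau$,
$$\frac1J\sum_{i=1}^J\mathbb E_0\big(\mathbb E_0[h_i\mid\tau]\big)^2\le\mathcal I\,\mathbb E_0|\tau|,\qquad
\frac1J\sum_{i=1}^J\mathbb E_0[h_i^2\mid S]\le\rho\,\mathcal I\quad\text{a.s.}\tag{A.1}$$
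Then the cost under $P_0$ is at least $\ln(1/\delta)/(4\mathcal I)$. If the procedure buys at most $t$ judgments per item, (A.1) is needed only for trees of depth at most $t$.

*Proof.* Let a label reveal the whole item $(Y,S)$, which can only help. Number the items in the order of their first purchase. Truncate the procedure after $n$ purchases, and include its random seed in the transcript.

Given the seed, the values of the first $n$ items that produce a given transcript form a product set $\mathcal A_1\times\dots\times\mathcal A_n$. Here $\mathcal A_s$ consists of the values consistent with the answers on item $s$. The relative entropy between the transcript laws under $P_0$ and $P_i$ is therefore
$$D_{i,n}=\sum_{s=1}^n\mathbb E_0\ln\frac{P_0(\mathcal A_s)}{P_i(\mathcal A_s)}.\tag{A.2}$$

Let $E_n$ be the event that the procedure stops within $n$ purchases and $\|\hat\theta-\theta(P_0)\|_\infty\le\varepsilon$. Then $\mathbb P_i(E_n)\le\delta$ and $\lim_n\mathbb P_0(E_n)\ge1-\delta$. Data processing gives $D_{i,n}\ge\mathbb P_0(E_n)\ln(1/\delta)-\ln2$. Since $\delta\le1/4$,
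$$\liminf_nD_{i,n}\ge\tfrac14\ln(1/\delta).\tag{A.3}$$
Neither (A.2) nor (A.3) uses the assumptions on $h_i$.

Now fix the seed and all items other than $s$. Item $s$ still has law $P_0$. Its purchases follow a tree $\tau_s$, possibly followed by the label, and $\mathcal A_s$ is the cell of the resulting partition that contains the item. Thus $P_i(\mathcal A_s)/P_0(\mathcal A_s)=1+\bar h_i$, where $\bar h_i$ equals $h_i$ if the label is bought and $\mathbb E_0[h_i\mid\tau_s]$ otherwise.

We have $\mathbb E_0\bar h_i=0$, and $-\ln(1+z)\le-z+z^2$ for $z\ge-1/2$. Hence the conditional contribution of item $s$ to (A.2) is at most
$$\mathbb E_0\big(\mathbb E_0[h_i\mid\tau_s]\big)^2+\mathbb E_0\big[h_i^2\,\mathbf 1\{\text{item }s\text{ is labeled}\}\big].$$
The indicator is a function of $S$. By (A.1), the average of this expression over $i$ is at most $\mathcal I$ times the expected amount spent on item $s$. Remove the conditioning, sum over $s$, and apply (A.3). ∎

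## B Proofs of the Upper Bounds

### B.1 Proof of Proposition 2.1

Since $\chi_0=1$,
$$Z-g=\sum_{j=0}^L(\chi_j-\chi_{j+1})(f_j-g).$$
We have $\mathbb E\chi_j=1$ and $\mathbb E\chi_i\chi_j=1/p_{\min\{i,j\}}$. So the differences $\chi_j-\chi_{j+1}$ are centered and orthogonal, with variances $1/p_{j+1}-1/p_j$. This gives unbiasedness and (2.2).

With $f_{L+1}=g$, we also have $Z=f_0+\sum_{j=1}^{L+1}\chi_j(f_j-f_{j-1})$. Hence
$$\|Z\|_\infty\le1+\sum_{j=1}^L2^j+2^L\le3/a.$$
The formula for $N$ holds because phase $j$ is run with probability $p_j$. ∎

### B.2 Proof of Proposition 3.1

Fix a prior $\pi$, and consider Algorithm 2. A judgment that is already known cannot satisfy (3.2), so the plan makes at most $M$ requests.

**Step 1: Cost.** Suppose that $S_m$ is requested in phase $j$, and let $u\in(2^{-j},1/4]$ be the current variance of $G_m$. By Lemma A.1 and (3.2), under the current posterior,
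$$I(G;S_m)\ge I(G_m;S_m)\ge\tfrac18u\log(1/u)\ge\tfrac18j2^{-j}.$$
The last step holds because $u\log(1/u)$ increases on $(0,1/4]$. By the chain rule, the expected sum of these conditional informations is at most the entropy $H_\pi(G)$. Since $p_j\le A_Lj2^{-j}$,
$$\mathbb E_\pi N\le8A_LH_\pi(G)\le8A_L\,\mathbb E_\pi\log\frac1{Q(G)}.\tag{B.1}$$

**Step 2: Variance.** At the end of phase $j$, every $m$ fails (3.2). So under the current posterior, either $\operatorname{Var}(G_m)\le2^{-j}$ or
$$\operatorname{Var}(G_m)\le2\,\mathbb E\operatorname{Var}(G_m\mid S_m)\le2\,\mathbb E(G_m-S_m)^2 .$$
Put $\eta=\mathbb E_\pi\|G-S\|_\mu^2$. Averaging over $m$ and the answers gives $\mathbb E_\pi\|f_j-G\|_\mu^2\le2^{-j}+2\eta$. This bound is trivially true for $j=0$ as well. Using $1/p_j\le1+2^j/(A_Lj)$ for $j\in[L]$, we get
$$\mathbb E_\pi\mathcal R\le\sum_{j=0}^L\frac{2^{-j}}{p_{j+1}}+\frac{2\eta}a
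\le\sum_{j=1}^L\Big(2^{1-j}+\frac2{A_Lj}\Big)+1+\frac{2\eta}a\le5+\frac{2\eta}a.\tag{B.2}$$

**Step 3: Removing the prior.** Associate with each deterministic plan the vector, indexed by states, with entries
$$\mathcal R+\frac N{8A_Ld}-5-\frac2a\|G-S\|_\mu^2-\frac1d\log\frac1{Q(G)} .$$
By (B.1) and (B.2), for every prior some such vector has average at most $0$.

Suppose that the convex hull of these vectors misses the open convex set of vectors with all entries below $1$. Then a hyperplane separates the two sets. Its normal can be taken nonnegative, since the open set is unbounded below in each coordinate. Normalizing it gives a prior under which every plan has average at least $1$, a contradiction. So some finite mixture has all entries below $1$, which proves (3.3). ∎

### B.3 The Guarantee for One Item

**Lemma B.1.** Under the assumptions of Theorem 4.1, for every fixed $\mu$, both plans satisfy $\mathbb E\|Z\|_\mu^2\le80$. The optimal plan has $\mathbb EN\le120A_Ld$, and the random plan has $N\le2Ld$.

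*Proof.* The assumptions give $\mathbb E\|G-S\|_\mu^2\le2a+2\nu\le4a$. By unbiasedness and (2.2),
$$\mathbb E\|Z\|_\mu^2\le1+2\,\mathbb E\mathcal R+\frac2a\,\mathbb E\|G-g\|_\mu^2\le3+2\,\mathbb E\mathcal R.\tag{B.3}$$
For the optimal plan, integrating (3.3) under $P$ gives $\mathbb E\mathcal R+\mathbb EN/(8A_Ld)\le15$. Both claims follow.

For the random plan, let $k=\lceil d\rceil$. Then $N\le kL\le2Ld$, and a complete run has $n\le2k/a$ draws. We use the standard analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006, Chapter 3).

For $s\in[0,1]$, the function $z\mapsto e^{-(z-s)^2/2}$ is concave on $[0,1]$. Hence $\exp\{-(F_{t,m_t}-S_{m_t})^2/2\}$ is at least the ratio of successive normalizing constants in Algorithm 3. Multiplying over $t$ and keeping only the term $G'=G$ gives
$$\sum_{t=1}^n(F_{t,m_t}-S_{m_t})^2\le\sum_{t=1}^n(G_{m_t}-S_{m_t})^2+2\ln\frac1{Q(G)} .$$
The draw $m_t$ is independent of $(F_t,G,S)$, so $\sum_t\mathbb E\|F_t-S\|_\mu^2\le4an+2d$. Consequently,
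$$\sum_{t=1}^n\mathbb E\|F_t-G\|_\mu^2\le16an+4d\le36k .$$
By convexity, $\sum_{j=1}^L2^j\,\mathbb E\|f_j-G\|_\mu^2\le36$. Since $1/p_{j+1}-1/p_j\le2^j$, we obtain $\mathbb E\mathcal R\le37$. Now apply (B.3). ∎

### B.4 Proof of Theorem 4.2

Item $t$ is independent of the past, so Proposition 2.1 gives $\mathbb E[Z_t\mid\text{past}]=\theta$. In particular, $\hat\theta$ is unbiased.

We have $|\gamma Z_{tm}|\le3\gamma/a\le1/2$, and $e^{z-z^2}\le1+z$ for $z\ge-1/2$. For either sign,
$$\mathbb E\big[\exp(\pm\gamma Z_{tm}-\gamma^2Z_{tm}^2)\mid\text{past}\big]\le1\pm\gamma\theta_m\le e^{\pm\gamma\theta_m}.$$
Thus $\exp\{\pm\gamma\sum_t(Z_{tm}-\theta_m)-\gamma^2\sum_tZ_{tm}^2\}$ has expectation at most $1$. By Markov's inequality and a union bound, (4.1) fails with probability at most $2Me^{-\Lambda}=\delta/2$. ∎

### B.5 Proof of Theorem 4.1

The weights $\mu_t$ are determined by the past, so Lemma B.1 applies conditionally to each item. Hence $\mathbb En_{\rm lab}=aT$, and $\mathbb En_{\rm pre}$ is at most $120A_LdT$ or $2LdT$, according to the plan. Since $A_L\le2\log\log(4/a)$, the stated counts follow.

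For accuracy, put $b=3/a$ and $\Sigma_t=\sum_mw_t(m)$. The update gives
$$\Sigma_{t+1}=\Sigma_t\big(1+\|Z_t\|_{\mu_t}^2/b^2\big).$$
By Lemma B.1, $\mathbb E\Sigma_{T+1}\le Me^{80T/b^2}$. So with probability at least $1-\delta/4$, we have $\ln\Sigma_{T+1}\le\Lambda+80T/b^2$. Since $z\le2\ln(1+z)$ on $[0,1]$, on this event every $m$ satisfies
$$\sum_tZ_{tm}^2\le2b^2\ln w_{T+1}(m)\le160T+2b^2\Lambda .$$
Insert this in (4.1) and use $\gamma b\le1/2$. With probability at least $1-\delta$,
$$\|\hat\theta-\theta\|_\infty\le160\gamma+\frac{3\Lambda}{2\gamma T}=\frac\varepsilon2+\frac{480\Lambda}{\varepsilon T}\le\varepsilon.\qquad∎$$

### B.6 Upper Bounds in Theorem 4.3 and Corollary 4.1

Let $a_0=\max\{\nu,\varepsilon,d/\rho\}$. If $a_0>1/2$, then $\Phi\ge\rho/2$, and labels alone attain the bound by Hoeffding's inequality.

Otherwise, choose $a=2^{-L}\in[a_0,2a_0)$. Then $\rho a\le2\{\rho(\nu+\varepsilon)+d\}$ and $1/a\le\rho/d$, so Theorem 4.1 gives part (i). Under the conditions of part (ii), $\log(M/\delta)\le3\log(1/\delta)$, which gives the upper bound there.

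For Corollary 4.1, note that $\|W_j-y\|_2^2\le\|W_k-y\|_2^2$ is an affine inequality in $y$. So the class $\{g(x,y)\}_y$ has VC dimension at most $v+1$. For any class with this property, let $\mathcal G_{\mu,x}$ be a maximal separated subset as in Lemma A.2. Let $G_{\mu,x}$ round to a nearest element, and let $Q_{\mu,x}$ be uniform. Then Assumption 3.1 holds with $d=Cv\log(1/a)$. Repeat the argument above with $a_0=\max\{\nu,\varepsilon,v/\rho\}$. ∎

## C Proofs of the Lower Bounds

Each construction has a constant context and binary questions $b_1(y),\dots,b_J(y)$, where $J\le\max\{1,\rho/2\}$. In particular, $2J\le K$. There are at most $2^d$ labels and $Q$ is uniform, so Assumption 2.2 holds for every distribution.

Any such family is a leaderboard task. Put $b_i\equiv1$ for $i=0$ and for $i>J$. Give the $K$ models distinct outputs $w_k$, and set
$$\ell(w_k,y)=k\,(2b_{k-1}(y)-1).$$
Then $g_{(j,k)}=b_{k-1}(Y)$ for all $j<k$. We give the same judgment to all pairs with the same $k$, and the correct judgment to constant questions. Buying a preference is then equivalent to asking one question. Except in the first construction, all judgments are correct.

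For Theorem 4.3(ii), it suffices to bound $B^*$ below by each of the three terms separately.

### C.1 The Term $\rho\nu/\varepsilon^2$

We may assume $\nu\ge6\varepsilon$, since otherwise this term is dominated by the next one. Take $J=1$, $Y\in\{0,1\}$ and $b_1(y)=y$, and let the judgment always be $0$. Let $Y$ have mean $\nu/2$ under $P_0$ and mean $\nu/2+3\varepsilon\le\nu$ under $P_1$. Both laws satisfy Assumption 2.1. Moreover,
$$h_1=\frac{3\varepsilon(Y-\nu/2)}{(\nu/2)(1-\nu/2)}\ge-6\varepsilon\ge-\frac12,\qquad\mathbb E_0h_1^2\le\frac{36\varepsilon^2}\nu .$$
Judgments carry no information, so (A.1) holds with $\mathcal I=36\varepsilon^2/(\nu\rho)$. By Lemma A.3, the cost is at least $c\rho\nu\varepsilon^{-2}\ln(1/\delta)$. Since constant judgments can be omitted, this amount must be spent on labels.

### C.2 The Term $\rho/\varepsilon$

Take $J=\max\{1,\lfloor\rho/2\rfloor\}\ge\rho/4$, labels $\{0,\dots,J\}$, and $b_i(y)=\mathbf 1\{y=i\}$. There are at most $\max\{2,\rho\}\le2^d$ labels. Under $P_0$, let $Y=0$. Under $P_i$, let $Y=i$ with probability $3\varepsilon$ and $Y=0$ otherwise.

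In (A.2), an item contributes $-\ln(1-3\varepsilon)\le4\varepsilon$ if it was labeled or asked question $i$. Otherwise it contributes zero. Averaging (A.3) over $i$ gives
$$\mathbb E_0\,n_{\rm lab}+\frac1J\,\mathbb E_0\,n_{\rm pre}\ge\frac{\ln(1/\delta)}{16\varepsilon}.$$
The cost is therefore at least $\rho\ln(1/\delta)/(64\varepsilon)$.

### C.3 The Term $d_0/\varepsilon^2$

Take $J=\max\{1,\lfloor d_0/2\rfloor\}\ge d_0/4$. Under $P_0$, let $Y$ be uniform on $\{0,1\}^J$. Put $b_i(y)=y_i$ and $h_i=6\varepsilon(2Y_i-1)$. Under $P_i$, the mean of $b_i$ increases by $3\varepsilon$.

The conditional mean $\mathbb E_0[h_i\mid\tau]$ vanishes unless $\tau$ asks question $i$. Since $J\le\rho$, (A.1) holds with $\mathcal I=36\varepsilon^2/J$. The cost is at least $c\,d_0\,\varepsilon^{-2}\ln(1/\delta)$.

This proves Theorem 4.3(ii) whenever $\rho/d_0$ is bounded by a universal constant.

### C.4 The Iterated Logarithm

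We may now assume that $d_0=d$ and that $r=\rho/d$ exceeds a large universal constant. We spread the signal over many layers. Each layer reveals almost nothing until a certain number of questions have been asked on the same item, and these numbers grow geometrically.

In this subsection, let $L=\lfloor(\log r)^{1/5}\rfloor$ and $A=A_L$. We use freely that $L$ is large. For $j\in[L]$, set
$$q_j=16^j,\qquad k_j=\lceil L^4/j^2\rceil,\qquad n_j=k_jq_j/8 .$$
Then $L^2\le k_j\le2L^4/j^2$, $n_j\ge k_j$ and $n_{j+1}\ge2n_j$.

**Step 1: Labels.** A *block* is a tuple $(\phi_1,\dots,\phi_L)$ of *layers*, where $\phi_j\in\mathbb F_{q_j}^{k_j}$. The number of bits in a block is
$$D=\sum_j4jk_j\le8L^4A\le L^5\le\log\rho\le d .$$
The label consists of $R=\lfloor d/D\rfloor\ge d/(2D)$ blocks. Under $P_0$, it is uniform.

**Step 2: Questions.** Each block has $J_0=2^{20L}$ questions, so $J=RJ_0\le dr/2=\rho/2$. For $i\in[J_0]$ and $j\in[L]$, we choose $u_{ij}\in\mathbb F_{q_j}^{k_j}$ and $c_{ij}\in\mathbb F_{q_j}$, and define
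$$e_{ij}=\mathbf 1\{\langle u_{ij},\phi_j\rangle=c_{ij}\},\qquad\xi_{ij}(\phi_j)=q_je_{ij}-1,\qquad b_i=\max_je_{ij}.$$
We claim that the choice can be made with all $u_{ij}\ne0$ and, for all $j,\phi,\phi'$,
$$\Gamma_j(\phi,\phi'):=\frac1{J_0}\sum_i\xi_{ij}(\phi)\xi_{ij}(\phi')\le
\begin{cases}q_j,&\phi=\phi',\\ L^{-4},&\phi\ne\phi'.\end{cases}\tag{C.1}$$

To see this, choose all $u_{ij}$ and $c_{ij}$ independently and uniformly. Each summand has absolute value at most $2^{8L}$. Its mean is $q_j-1$ if $\phi=\phi'$ and $0$ otherwise. By Hoeffding's inequality, each inequality in (C.1) fails with probability at most $\exp(-2^{4L-1}/L^8)$, and there are at most $L4^{L^5}$ of them. Some $u_{ij}$ vanishes with probability at most $J_0L16^{-L^2}$. The total is below $1$, which proves the claim.

**Step 3: Alternatives.** For question $i$ of a block, let
$$h_i=\sum_j\varepsilon_j\xi_{ij},\qquad\varepsilon_j=\frac{6\varepsilon}{Aj}.$$
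This gives $J$ alternatives in all. Since $u_{ij}\ne0$, we have $\mathbb E_0e_{ij}=1/q_j$ and $\mathbb E_0h_i=0$. Also $h_i\ge-\sum_j\varepsilon_j=-6\varepsilon\ge-1/2$. Because $e_{ij}=1$ implies $b_i=1$,
$$\mathbb E_0[b_i\xi_{ij}]=1-\mathbb E_0b_i\ge1-\sum_{j'}q_{j'}^{-1}\ge\tfrac12 .$$
So the mean of $b_i$ increases by at least $3\varepsilon$ under $P_i$. With $\kappa=36\varepsilon^2/(A^2L^4)$, we have
$$\varepsilon_j^2q_j\le8\kappa n_j,\qquad\sum_j\varepsilon_j^2\le2\kappa L^4.\tag{C.2}$$

**Step 4: Separating the layers.** Let $\tau$ be a tree on one block. When it asks question $i$, reveal all of $e_{i1},\dots,e_{iL}$, without changing its later questions. By Jensen's inequality, this can only increase $\mathbb E_0(\mathbb E_0[h_i\mid\tau])^2$. From now on, conditioning on $\tau$ includes these extra answers.

The values consistent with any history form a product set over the layers. Hence the layers remain independent given the history. At each step, the increments of the martingales $\mathbb E_0[\xi_{ij}\mid\text{history}]$ for different $j$ are conditionally independent and centered. These martingales start at zero, so they are orthogonal, and
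$$\mathbb E_0\big(\mathbb E_0[h_i\mid\tau]\big)^2=\sum_j\varepsilon_j^2\,\mathbb E_0\big(\mathbb E_0[\xi_{ij}\mid\tau]\big)^2.\tag{C.3}$$

**Step 5: One layer.** Given $\tau$, the layer $\phi_j$ is uniform on the set $\mathcal C_j$ of values consistent with its answers. By (C.1),
$$\frac1{J_0}\sum_i\big(\mathbb E_0[\xi_{ij}\mid\tau]\big)^2=\frac1{|\mathcal C_j|^2}\sum_{\phi,\phi'\in\mathcal C_j}\Gamma_j(\phi,\phi')\le\frac{q_j}{|\mathcal C_j|}+L^{-4}.\tag{C.4}$$

Fix the other layers. The tree becomes a binary tree that tests whether $\phi_j$ lies in affine hyperplanes, and $\mathcal C_j$ is the leaf containing $\phi_j$. Call a positive answer *new* if its hyperplane does not contain the intersection of the earlier hyperplanes with positive answers. Each new answer lowers the dimension of that intersection. So a nonempty leaf has at most $k_j$ new answers.

The positions of the new answers determine the leaf. Indeed, at any other position the answer is positive exactly when the hyperplane contains the current intersection. The number of nonempty leaves of depth at most $n_j$ is therefore at most
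$$\sum_{s\le k_j}\binom{n_j}s\le\Big(\frac{en_j}{k_j}\Big)^{k_j}\le\Big(\frac{q_j}2\Big)^{k_j}.$$
Each nonempty leaf contributes exactly $q_j^{-k_j}$ to the expectation of $1/|\mathcal C_j|$. Averaging over the other layers gives
$$\mathbb E_0\frac1{|\mathcal C_j|}\le\mathbb P_0(|\tau|>n_j)+2^{-k_j}.\tag{C.5}$$

**Step 6: Summing over layers and blocks.** We have $q_j2^{-k_j}\le2^{4L-L^2}\le L^{-4}$. Combining (C.2)–(C.5),
$$\frac1{J_0}\sum_i\mathbb E_0\big(\mathbb E_0[h_i\mid\tau]\big)^2\le8\kappa\sum_jn_j\,\mathbb P_0(|\tau|>n_j)+4\kappa\le16\kappa\,\mathbb E_0|\tau|+4\kappa .$$
The last step uses $\sum_{j:\,n_j<s}n_j\le2s$, which follows from $n_{j+1}\ge2n_j$. A deterministic tree either always asks a question or never does, and in the latter case the left side is zero. So the left side is at most $20\kappa\,\mathbb E_0|\tau|$.

Now let $\tau$ be a tree on the whole label. For the alternatives belonging to one block, condition in addition on all other blocks. This can only increase the second moments, and it leaves a deterministic tree on the chosen block. The numbers of questions in the $R$ blocks add up to $|\tau|$. The first condition in (A.1) therefore holds with any constant at least $20\kappa/R$. We take
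$$\mathcal I=\frac{11520\,\varepsilon^2}{Ad}=\frac{320\,\kappa L^4A}d\ge\frac{20\kappa}R .$$

For the second condition, Minkowski's inequality and (C.1) give, for every value of a block,
$$\frac1{J_0}\sum_ih_i^2\le\Big(\sum_j\varepsilon_j\sqrt{q_j}\Big)^2\le36\varepsilon^216^L\le\rho\,\mathcal I,$$
because $r\ge2^{L^5}\ge A16^L$.

By Lemma A.3, the cost is at least $c\,Ad\,\varepsilon^{-2}\ln(1/\delta)$. Finally,
$$A\ge\ln(L+1)\ge\tfrac15\ln\log r\ge c\,\lambda(r).$$
This completes the proof of Theorem 4.3. ∎

### C.5 Proof of Proposition 4.1

Let $k=\lfloor\log(\rho/2)\rfloor$, and let $Y$ be uniform on $\mathbb F_2^k$ under $P_0$. The questions are the $J=2^k-1\in(\rho/8,\rho/2]$ nonzero linear forms of $Y$. Put $h_i=6\varepsilon(2b_i(Y)-1)$, which increases the mean of $b_i$ by $3\varepsilon$.

Given the answers to at most $t$ questions, a linear form remains uniform unless it lies in their span. The span has at most $2^t$ elements. For trees of depth at most $t$, (A.1) therefore holds with $\mathcal I=36\varepsilon^22^t/J$. Apply Lemma A.3. ∎

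### C.6 Lower Bound in Corollary 4.1

Use the constructions of C.1–C.3, with $v_0$ in place of $d_0$. No bound on the number of labels is needed now. In each construction, the labels can be placed in the unit ball of $\mathbb R^v$ so that $b_i(y)=\mathbf 1\{\langle u_i,y\rangle\ge t_i\}$, with $\|u_i\|_2=1$ and $t_i\in[0,1]$.

- For C.1 and C.3, take labels in $\{\pm J^{-1/2}\}^J$, coordinate vectors $u_i$, and $t_i=0$.
- For C.2, take as labels the origin and $J$ distinct unit vectors $u_i$ in a plane, with each $t_i$ sufficiently close to $1$.

Define the outputs by
$$w_{2i-1}=(t_i+5i)u_i,\qquad w_{2i}=(t_i-5i)u_i\qquad(i\in[J]),$$
and by $w_k=5k\,u_1$ for $k>2J$. Then
$$\|w_{2i-1}-y\|_2^2-\|w_{2i}-y\|_2^2=20i\,(t_i-\langle u_i,y\rangle),$$
so the comparison within pair $i$ is question $i$. Both outputs of pair $i$ are at a distance in $[5i-2,5i+2]$ from every label. For $k>2J$, the distance of $w_k$ lies in $[5k-1,5k+1]$. These intervals are disjoint, so all other comparisons are constant. The three lower bounds therefore apply unchanged. ∎
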